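\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\e{\epsilon}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}\def\cF{\mathcal F}
\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cL{\mathcal L}\def\cP{\mathcal P}
\def\cV{\mathcal V}\def\cW{\mathcal W}\def\fb{\mathfrak b}
\def\ad{\operatorname{ad}}\def\rk{\operatorname{rk}}\def\Ent{\operatorname{Ent}}
\allowdisplaybreaks

\begin{document}

\title{\bf Memory of near optimal controls for partially observed linear quadratic problems with state-dependent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

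\noindent{\bf Abstract.}
We study a partially observed stochastic linear quadratic problem whose state equation is driven by one Brownian motion, with the state and the control in the diffusion term. We ask how many bits about past observations an $\e$-optimal control must carry across a single instant. If the state is absent from the diffusion term, $O(\log(1/\e))$ bits suffice. If it is present, we prove, under the assumptions below, that no multiple of $\log(1/\e)$ suffices for any measurable controller, and that no finite-dimensional controller with locally Lipschitz coefficients is optimal. These negative results assume smooth coefficients and three explicit nondegeneracy conditions. They hold for every observation matrix of full column rank at the terminal time, and for a dense $G_\delta$ set of time-dependent observation matrices with any number of rows. For scalar systems with constant coefficients we obtain a complete dichotomy.

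\section{Introduction}

Stochastic linear quadratic (LQ) control is useful largely because its solution can be implemented with finitely many numbers. Under full observation the optimal control is a linear function of the state, even if the noise depends on the state and the control (Yong and Zhou \cite[Chapter 6]{YZ}). Under partial observation with additive noise it is a linear function of the Kalman--Bucy estimate (Wonham \cite{Wo}, Sun and Xiong \cite{SX}). No comparable solution is known when partial observation and multiplicative noise occur together. Sun, Wen, Xiong and Xu \cite{SWXX} studied near optimal controls when the control enters the diffusion term, and left open the case in which the state enters it. We ask whether that case has a finite-dimensional solution at all.

Three lines of earlier work bear on this question. The first constructs controllers. Moore {\em et al.} \cite{MZL} and Todorov \cite{To} design linear ones for discrete-time systems with multiplicative noise. If only the control enters the diffusion term, the filter is conditionally Gaussian (Liptser and Shiryaev \cite{LS}). For general models, Hebner {\em et al.} \cite{HCFS} solve the infinite-dimensional Bellman equation numerically.

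The second line proves that finite-dimensional filters do not exist. Hazewinkel and Marcus \cite{HM} studied estimation Lie algebras, including those of bilinear systems. Nonexistence theorems were proved by Hazewinkel {\em et al.} \cite{HMS} and by Chaleyat-Maurel and Michel \cite{CM}. These results concern uncontrolled signals, and they do not pass to control problems. A controller need not compute the filter, and an observation-dependent drift can make a filter finite-dimensional (Brigo \cite{Br}).

The third line bounds the size of a realization. Fliess \cite{Fl} showed that the Lie rank governs the state dimension of an analytic input--output map. See Veeravalli and Raginsky \cite{VR} for stochastic systems and Emerson \cite{Em} for a rank obstruction in quantum filtering. In these works the map is given and the realization is differentiable. Kutay {\em et al.} \cite{KES} use Fano's inequality to bound the loss of finite-state controllers in partially observed Markov decision processes. To our knowledge, finite-dimensional optimal controllers have not been excluded for the LQ problem with state-dependent noise, even in dimension one.

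In this paper we let $\fb(\e)$ be the number of bits to which the past observations can be reduced, at any one prescribed time, at a loss of at most $\e$. We show that $\fb(\e)=O(\log(1/\e))$ if the state is absent from the diffusion term, and that $\fb(\e)$ is always at most polynomial in $1/\e$. Our main result, Theorem \ref{main}, states that with state-dependent noise
\[
\fb(\e)/\log(1/\e)\longrightarrow\infty ,
\]
and that no finite-dimensional controller with locally Lipschitz coefficients is optimal. It requires smooth coefficients and the nondegeneracy assumption (A4) below. The observation matrix must either have full column rank at the terminal time or belong to a certain dense $G_\delta$ set of smooth matrix functions; the latter allows a single sensor in any dimension. The theorem applies, for instance, to
\begin{equation}\label{example}
dX=u\,dt+X\,dW,\quad X(0)=1,\quad dY=X\,dt+d\widetilde W,\quad J=\E\Big[\int_0^Tu^2dt+X(T)^2\Big].
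\end{equation}

The difficulty is that we have no formula, regularity theorem or existence theorem for an optimal control. We proceed in four steps. Firstly, near the terminal time all near optimal controls follow one formal feedback law, to arbitrarily high order. Secondly, the terminal filter has nearly exponential tails with positive probability. Thirdly, for the sensors above, a finite Lie rank of the formal law would force Laplace transforms of the filter to be entire functions of finite order, which such tails forbid. Finally, we convert Lie rank into a number of bits, with no regularity assumption on the controller.

Section \ref{s2} states the problem. Section \ref{s3} carries out the first step. Section \ref{s4} contains the other three steps, the upper bounds and the main theorems. Section \ref{s5} lists what remains open.

\section{Problem formulation}\label{s2}

We write $K$ and $c$ for positive constants that may change from line to line, and $|v|_M^2=\langle Mv,v\rangle$. The letter $s$ always denotes $T-t$. Let $W$ and $\widetilde W$ be independent Brownian motions in $\R$ and $\R^d$. The state $X\in\R^n$ and the observation $Y\in\R^d$ satisfy, on $[0,T]$,
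\begin{align}
dX&=(AX+Bu)\,dt+(DX+Cu)\,dW, & X(0)&=x_0,\label{state}\\
dY&=HX\,dt+d\widetilde W, & Y(0)&=0.\label{obs}
\end{align}
Here $u\in\R^m$, and the cost is
\[
J(u)=\E\Big\{\int_0^T\big(|X|_G^2+|u|_R^2\big)dt+|X(T)|_{G_1}^2\Big\}.
\]
The model of \cite{SWXX} has $D=0$. The following two assumptions are always in force.

\medskip\noindent{\bf (A1)} {\em $A,B,C,D,H$ are deterministic bounded measurable functions of $t$.}

\smallskip\noindent{\bf (A2)} {\em $G,R$ are deterministic, symmetric, bounded and measurable. Moreover, $G\ge0$, $G_1\ge0$ and $R\ge\delta I$ for some $\delta>0$.}

\begin{definition}
A strategy is a progressively measurable map $\gamma:[0,T]\times C([0,T];\R^d)\to\R^m$. An admissible control consists of a filtered probability space, a Brownian motion $(W,\widetilde W)$ on it, and a progressive process $u$ such that $\E\int_0^T|u|^2dt<\infty$ and $u=\gamma(\cdot,Y)$ for some strategy $\gamma$. It is $\e$-optimal if $J(u)\le J^*+\e$, where $J^*$ is the infimum of $J$ over admissible controls.
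\end{definition}

\begin{definition}\label{bits}
A message at time $t$ is a Borel function $\mathsf m$ of $Y|_{[0,t]}$ with finitely many values. A process $v$ on $(t,T]$ is computed from $\mathsf m$ if $v(r)$ is, $dr\,d\P$-a.e., a Borel function of $(r,\mathsf m,Y|_{[t,T]})$. We let $\fb(\e)$ be the least integer $b\ge0$ such that, for every $t\in(0,T)$, some $\e$-optimal control is computed on $(t,T]$ from a message at time $t$ with at most $2^b$ values.
\end{definition}

\noindent{\bf Problem (M).} Decide whether $\fb(\e)=O(\log(1/\e))$, and whether an optimal control can be generated by a finite-dimensional controller
\begin{equation}\label{fd}
d\xi=f_0(t,\xi)\,dt+f_1(t,\xi)\,dY,\qquad \xi(0)=0\in\R^l,\qquad u=f_2(t,\xi).
\end{equation}

We call \eqref{fd} {\em locally Lipschitz} if the $f_i$ are Borel, are locally bounded and locally Lipschitz in $\xi$ uniformly over $t\in[0,T]$, and $\xi$ does not explode on $[0,T]$. We call it {\em $L$-Lipschitz} if all Lipschitz constants in $\xi$ and all $|f_i(t,0)|$ are at most $L$.

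Our remaining assumptions refer to two classical problems. Let $P\ge0$ solve the Riccati equation of the fully observed problem,
\[
\dot P+PA+A^\top P+D^\top PD+G-\Theta^\top\widehat R\Theta=0,\qquad P(T)=G_1,
\]
where $\widehat R=R+C^\top PC$ and $\Theta=-\widehat R^{-1}(B^\top P+C^\top PD)$; see \cite[Chapter 6]{YZ}. Completing the square gives
\begin{equation}\label{square}
J(u)=|x_0|^2_{P(0)}+\E\int_0^T|u-\Theta X|^2_{\widehat R}\,dt .
\end{equation}
Let $J_0$ be the cost of a deterministic control when the $dW$ term is deleted from \eqref{state}. Let $(\bar x,\bar u)$ be its unique optimal pair.

\medskip\noindent{\bf (A3)} {\em All coefficients are $C^\infty$ on $[0,T]$.}

\smallskip\noindent{\bf (A4)} {\em (i) $D(T)$ has no eigenvalue on the imaginary axis.

(ii) $\Theta(t)=s^j\Theta_\circ+O(s^{j+1})$ for some integer $j\ge0$, and $\bigcap_{k\ge0}\ker(\Theta_\circ D(T)^k)=\{0\}$.

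(iii) $D\bar x+C\bar u$ is not identically zero.}

\begin{remark}\label{rem}\rm
Assumption (A4) does not involve $H$. Among constant data it holds on an open dense set, with $j=0$, and it holds for \eqref{example}. Condition (iii) is necessary for our negative results. Indeed, $J(u)\ge J_0(\E u)$ by Jensen's inequality, so $\bar u$ is optimal if (iii) fails.

Definition \ref{bits} restricts the memory at one time only. A lower bound on $\fb$ therefore applies also to controllers whose memory is restricted at all times. Unlike \cite{SWXX}, we do not require the filtration to be generated by $(W,\widetilde W)$. The lower bounds hold with that requirement too, because every competing control in their proofs is built on the given space.
\end{remark}

\section{Locating the near optimal controls}\label{s3}

In this section we show that near optimal controls are almost determined on a short terminal interval. We begin with a change of measure. As in \cite{SWXX}, we localize by the {\em energy} $\int_0^t|u|^2dr$.

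Let $\mathbb W$ be Wiener measure for a pair of paths $(w,y)$. Fix a strategy $\gamma$ and an initial point $x$. On the set where $\gamma(\cdot,y)$ has finite energy, let $\mathsf x$ solve \eqref{state} from $x$ with noise $w$ and control $\gamma(\cdot,y)$, and put
\[
Z=\exp\Big(\int_0^T\langle H\mathsf x,dy\rangle-\frac12\int_0^T|H\mathsf x|^2dt\Big).
\]
Put $Z=0$ elsewhere. For an admissible control with strategy $\gamma$, apply Girsanov's theorem until $\int_0^t(|u|^2+|HX|^2)dr$ reaches $k$, and let $k\to\infty$. This shows that $(W,Y)$ has law $Z\mathbb W$. In particular, $x$ and $\gamma$ determine the law $\P^{x,\gamma}$ of $(X,Y)$.

Conversely, suppose that $\gamma$ has bounded energy. Under each stopped measure $w$ is a Brownian motion, so level $k$ is reached with probability $O(1/k)$. Hence $Z\mathbb W$ is a probability measure, and $\gamma$ defines an admissible control.

We use two standard facts about relative entropy. First, the law of a Brownian motion plus an adapted drift $b$ has entropy at most $\frac12\E\int|b|^2dt$ with respect to Wiener measure (F\"ollmer \cite{Fo}). Second,
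\begin{equation}\label{entineq}
\nu(E)\le\frac{\Ent(\nu|\mu)+\log2}{\log(1/\mu(E))}.
\end{equation}

\begin{lemma}\label{shift}
Let $u=\gamma(\cdot,Y)$ be admissible, let $a$ be bounded and progressive, and let
\begin{equation}\label{shifted}
dX'=(AX'+Bu)\,dt+(DX'+Cu)(dW+a\,dt),\qquad X'(0)=x',
\end{equation}
with the same process $u$. Suppose that $x'=x_0$ or that $\gamma$ has bounded energy. Then
\[
\Ent\big(\mathrm{Law}(X',Y)\,\big|\,\P^{x',\gamma}\big)\le\frac12\E\int_0^T\big(a^2+|H(X'-X)|^2\big)dt .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $(W+\int_0^\cdot a\,dt,\,Y)$. Then $\Ent(\nu|\mathbb W)\le\frac12\E\int(a^2+|HX|^2)dt$. Define $\mathsf x$ and $Z$ from the initial point $x'$. Under $\nu$ the pair $(\mathsf x,y)$ has the law of $(X',Y)$, and
\[
\int\log Z\,d\nu=\E\int_0^T\Big(\langle HX',HX\rangle-\frac12|HX'|^2\Big)dt .
\]
Subtraction gives the stated bound for $\Ent(\nu|Z\mathbb W)$. Entropy does not increase under the map $(w,y)\mapsto(\mathsf x,y)$.
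\end{proof}

Let $\pi_t$ be the conditional law of $X(t)$ given $\cF^Y_t$. Let $\sigma_\Lambda$ be the time at which the energy reaches $\Lambda$, or $T$ if it does not. The usual estimates for \eqref{state} and Doob's inequality give
\begin{equation}\label{mom}
\E\sup_{t\le\sigma_\Lambda}|X(t)|^p+\E\sup_{t\le\sigma_\Lambda}\pi_t(|x|^p)\le K_{p,\Lambda}\qquad(p\ge2).
\end{equation}
For $1$-optimal controls, $J(u)\le J(0)+1$ gives $\E\int|u|^2dt+\E\sup|X|^2\le K$. None of these constants depends on $H$.

We often consider sequences of controls and omit the index. We then write $\eta=O_P(a)$ if $\eta/a$ is tight, and ``w.h.p.'' if a probability tends to one. Thus $\sup_t\pi_t(|x|^p)=O_P(1)$ for $1$-optimal controls.

Write $h_i=(Hx)_i$ and
\[
L^vf=\langle Ax+Bv,\nabla f\rangle+\tfrac12\langle\nabla^2f\,(Dx+Cv),Dx+Cv\rangle .
\]
The filtering equation of Fujisaki, Kallianpur and Kunita \cite{FKK}, applied up to $\sigma_\Lambda$ with $\Lambda\to\infty$, gives for every polynomial $f$
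\begin{equation}\label{fkk}
d\pi_t(f)=\pi_t(L^{u(t)}f)\,dt+\sum_{i=1}^d\big(\pi_t(h_if)-\pi_t(h_i)\pi_t(f)\big)\big(dY_i-\pi_t(h_i)dt\big).
\end{equation}

Let $\cP_0$ be the algebra of polynomials in the moments $\pi(x^\alpha)$. Let $\cP$ be the same algebra with coefficients in $C^\infty[0,T]$. For a differential operator $\cA$ whose coefficients are polynomials in $x$ over $\cP$, define the derivation $\cV[\cA]$ of $\cP$ by
\[
\cV[\cA]\,\pi(f)=\pi(\cA f)-\pi(\cA1)\pi(f),
\]
with $\cV[\cA]$ vanishing on functions of $t$. Put $\cV_i=\cV[h_i]$ for $1\le i\le d$, and $\cV_0^v=\partial_t+\cV[L^v-\frac12|Hx|^2]$. Under (A3), It\^o's formula and \eqref{fkk} give, for $\Phi\in\cP$,
\begin{equation}\label{ito}
d\Phi(t,\pi_t)=\Big(\cV_0^{u(t)}+\frac12\sum_{i=1}^d\cV_i^2\Big)\Phi\,dt+\sum_{i=1}^d\cV_i\Phi\,dY_i .
\end{equation}
Thus the drift of $\Phi(t,\pi_t)$ in the observation filtration is $\cG^{u(t)}\Phi$, where
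\[
\cG^v=\cV_0^v+\sum_{i=1}^d\Big(\frac12\cV_i^2+\pi(h_i)\cV_i\Big).
\]
By \eqref{square}, $J(u)$ differs by a constant from $\E\int_0^T\cC(t,\pi_t,u(t))dt$, where
\[
\cC(t,\pi,v)=|v-\Theta\pi(x)|^2_{\widehat R}+\pi\big(|\Theta(x-\pi(x))|^2_{\widehat R}\big).
\]
We now solve the Bellman equation in formal power series, replacing each coefficient by its Taylor series in $s$.

\begin{lemma}\label{formal}
Under (A3) there are unique $V\in s\cP_0[[s]]$ and $U\in\cP_0[[s]]^m$ such that the quadratic polynomial $v\mapsto\cG^vV+\cC(v)$ and its gradient vanish at $v=U$. Under (A4)(ii),
\begin{equation}\label{lead}
U=s^j\Theta_\circ\pi(x)+O(s^{j+1}).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $V$ is known modulo $s^i$, $i\ge1$. The quadratic part of the polynomial is $\widehat R(T)+O(s)$, which is invertible. So the gradient condition determines $U$ modulo $s^i$. The equation $-\partial_tV=(\cG^U-\partial_t)V+\cC(U)$ then determines $V$ modulo $s^{i+1}$. This proves the first claim.

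If $V=O(s^i)$ with $1\le i\le 2j$, then $U=\Theta\pi(x)+O(s^i)$ and $\cC(U)=O(s^i)$, whence $V=O(s^{i+1})$. So $V=O(s^{2j+1})$ and $U=\Theta\pi(x)+O(s^{2j+1})$.
\end{proof}

These series need not converge. Let $V_q$ be the truncation of $V$ at degree $q$, and $U_q$ the truncation of $U$ at degree $q-1$.

\begin{proposition}\label{pin}
Assume (A3) and fix $q\ge1$. Along any sequence of $\tau^{q+1/2}$-optimal controls with $\tau\to0$,
\[
\int_{T-\tau}^T|u(t)-U_q(t,\pi_t)|^2dt=O_P(\tau^{q+1/2}).
\]
If $q=1$, the matrix $H$ may vary along the sequence, provided it stays uniformly bounded.
\end{proposition}

\begin{proof}
By Lemma \ref{formal},
\[
\cG^vV_q+\cC(v)=|v-U_q|^2_{\widehat R+sM}+s^q\big(\langle r_1,v-U_q\rangle+r_0\big),
\]
where $M,r_0,r_1$ have entries in $\cP$. By Jensen's inequality we can choose $p$ so that $|V_q|/s$, $|M|$, $|U_q|^2$, $|r_0|$ and $|r_1|^2$ are at most $K\varrho$, where $\varrho(\pi)=\pi(1+|x|^{2p})$. For small $\tau$, on the set $\{s\le\tau,\ \varrho\le\tau^{-1/4}\}$ we obtain $|V_q|\le K\tau^{3/4}$ and
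\begin{equation}\label{twosided}
\tfrac\delta4|v-U_q|^2-K\tau^{q-1/4}\le\cG^vV_q+\cC(v)\le K|v-U_q|^2+K\tau^{q-1/4}.
\end{equation}

Fix $\Lambda\ge1$; the constants below may depend on it. Put $t_0=T-\tau$ and
\[
\Gamma=\Big\{\int_0^{t_0}|u|^2dt\le\Lambda,\ \varrho(\pi_{t_0})<\tau^{-1/4}\Big\}.
\]
Let $\sigma$ be the first time after $t_0$ at which the energy reaches $2\Lambda$ or $\varrho(\pi_t)$ reaches $\tau^{-1/4}$, or $T$ if there is none. Put $I=1_\Gamma\int_{t_0}^\sigma|u-U_q|^2dt$. By \eqref{mom}, on $\Gamma$ the second way of stopping has probability $O(\tau^k)$ for every $k$. The first forces $I\ge\Lambda/4$. Hence
\begin{equation}\label{exit}
\P(\Gamma,\sigma<T)\le4\E I+K\tau^{q+1}.
\end{equation}
Apply \eqref{ito} to $V_q$ on $[t_0,\sigma]$. The martingale part has mean zero by \eqref{mom}. Using $V_q(T,\cdot)=0$, $\cC\ge0$, \eqref{twosided} and \eqref{exit}, we get for small $\tau$
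\begin{align}
\E\Big[1_\Gamma\int_{t_0}^T\cC\,dt\Big]-\E\big[1_\Gamma V_q(t_0,\pi_{t_0})\big]
&\ge\tfrac\delta4\E I-K\tau^{3/4}\P(\Gamma,\sigma<T)-K\tau^{q+3/4}\notag\\
&\ge\tfrac\delta8\E I-K\tau^{q+3/4}.\label{low}
\end{align}

Next define a competitor $u'$, with filter $\pi'$. It equals $u$ before $t_0$ and outside $\Gamma$. On $\Gamma$, it equals $U_q(t_i,\pi'_{t_i})$ on each interval $(t_i,t_{i+1}]$ of a partition of $[t_0,T]$, until the time $\sigma'\le T$ at which $\varrho(\pi'_t)$ reaches $\tau^{-1/4}$. After $\sigma'$ it is zero. This control is built interval by interval on the given space, so it is admissible. Its energy on $\Gamma$ is at most $2\Lambda$.

By \eqref{mom} and the Cauchy--Schwarz inequality, both $\P(\Gamma,\sigma'<T)$ and the expected cost on $\Gamma$ after $\sigma'$ are $O(\tau^k)$ for every $k$. By \eqref{ito} and \eqref{mom}, $\E[1_\Gamma\int_{t_0}^{\sigma'}|u'-U_q(t,\pi'_t)|^2dt]$ tends to zero with the mesh. For a fine partition, the upper bound in \eqref{twosided} therefore shows that the left side of \eqref{low}, computed for $u'$, is at most $K\tau^{q+3/4}$.

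Since $J(u)\le J(u')+\tau^{q+1/2}$, we conclude that $\E I\le K\tau^{q+1/2}$. Then \eqref{exit} gives $\P(\Gamma,\sigma<T)\to0$. Also $\limsup\P(\Gamma^c)\le K_0/\Lambda$, with $K_0$ independent of $\Lambda$. Letting $\Lambda\to\infty$ proves the claim.

Finally, $U_1=\Theta(T)\pi(x)$ and $V_1=s\,\cC(T,\pi,U_1)$ do not involve $H$, and $\cG^v$ contains no derivative of $H$. So for $q=1$ the constants depend on $H$ only through $\sup|H|$.
\end{proof}

\section{Memory of near optimal controls}\label{s4}

In Subsections \ref{s41}--\ref{s43} we assume (A3) and (A4). All data except $H$ are fixed, and $H$ ranges over the Fr\'echet space $C^\infty([0,T];\R^{d\times n})$.

\subsection{Tails of the terminal filter}\label{s41}

We first show that near optimal controls leave some uncertainty in the terminal state.

\begin{lemma}\label{dirac}
Consider a sequence of $\e$-optimal controls with $\e\to0$ and with uniformly bounded $H$. There are no Borel functions $z$, depending on the index, such that $X(T)-z(Y)\to0$ in probability.
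\end{lemma}

\begin{proof}
Suppose that there are. Let $a$ be bounded and deterministic, and let $X'$ solve \eqref{shifted} from $x_0$. The entropies in Lemma \ref{shift} are bounded, so $X'(T)-z(Y)\to0$ in probability by \eqref{entineq}. Second moments are bounded, and hence $\E X'(T)-\E X(T)\to0$.

Along a subsequence, $\E u$ converges weakly in $L^2(0,T)$ to some $v$. Let
\[
\dot x^a=Ax^a+Bv+a(Dx^a+Cv),\qquad x^a(0)=x_0 .
\]
Then $\E X'(T)\to x^a(T)$, so $x^a(T)$ does not depend on $a$. Differentiation at $a=0$ gives $Dx^0+Cv=0$ a.e. Thus $v$ produces no noise, and
\[
J(v)=J_0(v)\le\liminf J_0(\E u)\le\liminf J(u).
\]
So $v$ minimizes $J$ among deterministic controls. For deterministic $v'$, the state under $v+\eta v'$ has variance $O(\eta^2)$, so $J(v+\eta v')=J_0(v+\eta v')+O(\eta^2)$. Hence $v$ is a critical point of the strictly convex functional $J_0$. This gives $v=\bar u$, contrary to (A4)(iii).
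\end{proof}

For $\lambda\ge2$, put
\[
E_\lambda=\big\{\pi:\ \pi(|\Theta_\circ x|\ge\lambda)\ge\exp(-\lambda\log^5\lambda)\big\}.
\]

\begin{lemma}\label{tail}
For every $\bar h>0$ there is $c>0$ such that $\P(\pi_T\in E_\lambda)\ge c$ for all large $\lambda$, uniformly over $\sup|H|\le\bar h$ and over $\lambda^{-2}$-optimal controls.
\end{lemma}

\begin{proof}
It suffices to show that the probability does not tend to zero along any sequence with $\lambda\to\infty$. We shall add a drift to $W$ that drives the state to size $\lambda$ at an entropy cost $O(\lambda\log^4\lambda)$.

{\em Step 1.} Put $t_0=T-1/\lambda$, $u_0=\Theta(T)\pi_{t_0}(x)$ and $z_0=-D(T)^{-1}C(T)u_0$. By \eqref{fkk}, $\sup_{t\ge t_0}|\pi_t(x)-\pi_{t_0}(x)|=O_P(\lambda^{-1/2})$. So Proposition \ref{pin} with $q=1$ gives
\begin{equation}\label{frozen}
\int_{t_0}^T|u-u_0|^2dt\le\lambda^{-4/3}\qquad\text{w.h.p.}
\end{equation}
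In particular, $X(T)-X(t_0)\to0$ in probability. By Lemma \ref{dirac} and tightness there is $c_0>0$ such that, along a subsequence, the event
\[
\Omega_0=\{c_0\le|X(t_0)-z_0|\le1/c_0,\ |u_0|\le1/c_0\}
\]
has probability at least $c_0$.

{\em Step 2.} Solving Lyapunov equations on the stable and unstable subspaces of $D(T)$ gives a symmetric $Q$ with $QD(T)+D(T)^\top Q>0$. On $\Omega_0$, choose an $\cF_{t_0}$-measurable sign $\iota$ such that $\psi(z)=\iota\langle Qz,z\rangle$ is nonnegative at $X(t_0)-z_0$. For some $c_1>0$,
\begin{equation}\label{lyap}
\psi(e^{\iota D(T)}z)\ge\psi(z)+2c_1|z|^2\qquad(z\in\R^n).
\end{equation}
Put $\bar a=\lambda\log^2\lambda$ and $t_i=t_0+i/\bar a$ for $0\le i\le\log^2\lambda$. Let $\widehat X$ solve \eqref{shifted} on $[t_0,T]$ from $X(t_0)$ with $a=\iota\bar a$. Then $\Delta=\widehat X-z_0$ satisfies
\begin{align*}
d\Delta={}&\iota\bar aD(T)\Delta\,dt+\iota\bar a\big[(D-D(T))\widehat X+(C-C(T))u_0+C(u-u_0)\big]dt\\
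&+(A\widehat X+Bu)\,dt+(D\widehat X+Cu)\,dW .
\end{align*}
For the next estimate, replace $u$ by $u_0$ once $\int_{t_0}^t|u-u_0|^2dr$ reaches $\lambda^{-4/3}$. By \eqref{frozen}, this changes nothing w.h.p. Let
\[
\eta_i=\sup_{t_i\le t\le t_{i+1}}\big|\Delta(t)-e^{\iota\bar a(t-t_i)D(T)}\Delta(t_i)\big| .
\]
Since $\bar a(t_{i+1}-t_i)=1$, the inequalities of Doob and Gronwall give, on $\Omega_0$,
\[
\E[\eta_i^2\mid\cF_{t_i}]\le K\big(\lambda^{-2}+\bar a\lambda^{-4/3}+\bar a^{-1}\big)(1+|\Delta(t_i)|^2)\le K\lambda^{-1/4}(1+|\Delta(t_i)|^2).
\]
By Chebyshev's inequality and a union bound, $\eta_i\le(1+|\Delta(t_i)|)/\log\lambda$ for all $i$, on a subset $\Omega_1$ of $\Omega_0$ with $\P(\Omega_0\setminus\Omega_1)\to0$.

On $\Omega_1$ and for large $\lambda$, \eqref{lyap} gives
\[
\psi(\Delta(t_{i+1}))\ge\psi(\Delta(t_i))+c_1|\Delta(t_i)|^2
\]
whenever $|\Delta(t_i)|\ge c_0\min(1,\sqrt{c_1/|Q|})$. The case $i=0$ gives $\psi(\Delta(t_1))\ge c_1c_0^2$. Since $\psi(z)\le|Q||z|^2$, induction shows that the inequality holds for all $i$ and that $\psi(\Delta(t_i))$ grows geometrically.

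So there is a first $i=O(\log\lambda)$ with $|\Delta(t_i)|\ge\lambda\sqrt{\log\lambda}$, and $|\Delta|\le K\lambda\sqrt{\log\lambda}$ on $[t_0,t_{i+1}]$. By (A4)(ii),
\[
\max_{0\le r\le1}|\Theta_\circ e^{\pm rD(T)}z|\ge c|z| .
\]
Therefore, on $\Omega_1$, $|\Theta_\circ\widehat X|$ reaches $2\lambda$ before time $T$ and before $|\widehat X|$ reaches $\lambda\log\lambda$.

{\em Step 3.} On $\Omega_0$, let $\sigma$ be the first time at which one of these two levels is reached, or $T$. Let $X'$ solve \eqref{shifted} from $x_0$ with $a=\iota\bar a1_{\Omega_0}1_{(t_0,\sigma]}$. Then $\E\sup|X'|^2\le K\lambda^2\log^2\lambda$, and the entropy in Lemma \ref{shift} is at most $K\lambda\log^4\lambda$. Moreover, $\E[1_{\Omega_0}|X'(T)-X'(\sigma)|^2]\le K\lambda\log^2\lambda$. Hence
\[
\P(|\Theta_\circ X'(T)|\ge\lambda)\ge c_0-o(1).
\]
By the definition of $E_\lambda$,
\[
\P(|\Theta_\circ X(T)|\ge\lambda,\ \pi_T\notin E_\lambda)\le\exp(-\lambda\log^5\lambda).
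\]
As $\pi_T$ is a function of $Y$, \eqref{entineq} yields $\P(|\Theta_\circ X'(T)|\ge\lambda,\ \pi_T\notin E_\lambda)\to0$. So $\P(\pi_T\in E_\lambda)\ge c_0-o(1)$.
\end{proof}

Let $\mathcal M$ be the Polish space of probability measures on $\R^n$ with all moments finite, with the topology of weak convergence and convergence of all moments. Call $\pi\in\mathcal M$ {\em heavy} if $\pi\in E_\lambda$ for infinitely many integers $\lambda$.

Let $\cL(H)$ be the set of weak limits of $\mathrm{Law}(\pi_T)$ along sequences of the following kind: $H_k\to H$ uniformly, and the $k$th control is $\e_k$-optimal for $H_k$, with $\e_k\to0$. We say that $\mu$ {\em charges} a set if it gives that set positive mass.

\begin{proposition}\label{limits}
(i) Every $\mu\in\cL(H)$ charges the set of heavy laws.

(ii) Let $O_1\subset O_2\subset\cdots$ be open in $\mathcal M$, and suppose that every $\mu\in\cL(H)$ charges their union. Then one $O_k$ is charged by every $\mu\in\cL(H')$, for all $H'$ uniformly close to $H$.
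\end{proposition}

\begin{proof}
Each $E_\lambda$ is closed, so Lemma \ref{tail} gives $\mu(E_\lambda)\ge c$ for all large $\lambda$. Hence $\mu(\limsup E_\lambda)\ge c$, which is (i).

If (ii) fails, there are $H_k\to H$ and $\mu_k\in\cL(H_k)$ with $\mu_k(O_k)=0$. By \eqref{mom}, the laws of $\pi_T$ under $1$-optimal controls are tight in $\mathcal M$, uniformly in the sensor. So a subsequence of $\mu_k$ converges, and its limit $\mu$ lies in $\cL(H)$ by a diagonal argument. Since the $O_k$ are open and increasing, $\mu(O_k)=0$ for all $k$. This is a contradiction.
\end{proof}

\subsection{Lie rank of the formal feedback}\label{s42}

Put $\cV_0=\cV_0^U$, a derivation of $\cP_0[[s]]$. For a word $w=i_1\cdots i_k$ in the letters $0,\dots,d$, write $\cV_w=\cV_{i_1}\cdots\cV_{i_k}$. A {\em minor of size $N$} is an element
\begin{equation}\label{minor}
\det\big(\ell_a\Psi_b\big)_{a,b\le N}\Big|_{s=0}\in\cP_0 ,
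\end{equation}
where each $\ell_a$ is an iterated bracket of at least two of the fields $\cV_0,\dots,\cV_d$, and each $\Psi_b$ is a component of some $\cV_{w_b}U$. Let $\rk(H,\pi)$ be the supremum of the sizes of the minors that do not vanish at $\pi$. This is a version of the Lie rank of Fliess \cite{Fl}.

As $\rk$ is the rank of a bilinear pairing, we may use linear combinations of the $\ell$'s and of the $\Psi$'s to bound it from below. Each minor is a polynomial in finitely many moments and finitely many derivatives of $H$ at $T$. So $\{(H,\pi):\rk\ge N\}$ is open.

Write operators as $\cA=\sum c_{\alpha\beta}x^\alpha\partial^\beta$. The {\em degree} of $\cA$ is its degree in $x$. If $\deg\cA\le k$, its {\em symbol} in degree $k$ is $\sum_{|\alpha|=k}c_{\alpha\beta}x^\alpha\theta^\beta$. For $\pi\in\mathcal M$ and real $c_{\alpha\beta}$, define the formal power series in $\theta\in\R^n$
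\[
F(\theta)=\pi(e^{\langle\theta,x\rangle}),\qquad
\widehat\cA F=\sum c_{\alpha\beta}\theta^\beta\partial_\theta^\alpha F,\qquad
\Gamma(\cA)=\Theta_\circ\nabla\big(\widehat\cA F/F\big).
\]

\begin{lemma}\label{ode}
Let $\pi$ be heavy and $k\ge1$. For each $|\alpha|=k$, let $\cB_\alpha$ be $x^\alpha$ plus an operator of degree less than $k$. Then $\Gamma(\cB_\alpha)\ne0$ for some $\alpha$.
\end{lemma}

\begin{proof}
Suppose not, and let $\kappa^\top$ be a row of $\Theta_\circ$. On the line $\theta=z\kappa$, each series $\widehat\cB_\alpha F/F$ is constant. So each $(\partial^\alpha F)(z\kappa)$ with $|\alpha|=k$ is a combination of the series $f_\beta(z)=(\partial^\beta F)(z\kappa)$, $|\beta|<k$, with coefficients polynomial in $z$.

It follows that the vector $f=(f_\beta)$ solves a linear system $f'=\mathsf A(z)f$ with a polynomial matrix $\mathsf A$. The formal solution with a given $f(0)$ is unique. It is therefore the Taylor series of an entire function, and $|f(z)|\le K\exp(K|z|^l)$ for some $l\ge1$.

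By Tonelli's theorem, $\pi(\cosh(z\langle\kappa,x\rangle))$ is the even part of $f_0(z)$. Markov's inequality with $z=\lambda^{1/l}$ gives
\[
\pi(|\langle\kappa,x\rangle|\ge\lambda)\le K\exp(K\lambda-\lambda^{1+1/l}).
\]
This holds for every row of $\Theta_\circ$, so $\pi$ is not heavy.
\end{proof}

We now produce such operators from brackets. For a derivation $\mathcal X$, let $\mathcal X(\cB)$ be the operator obtained by applying $\mathcal X$ to the coefficients $c_{\alpha\beta}$ of $\cB$. If $\mathcal X$ is $\cV[\cA]$ or $\partial_t+\cV[\cA]$, evaluation on $\pi(f)$ gives
\begin{equation}\label{bracket}
\big[\mathcal X,\cV[\cB]\big]=\cV\big[\,[\cA,\cB]+\mathcal X(\cB)-\cV[\cB](\cA)\,\big].
\end{equation}
In particular, all brackets commute with multiplication by $s$, and they can be restricted to $s=0$. If $\cA,\cB$ have symbols $a,b$ in degrees $k,l$, then $[\cA,\cB]$ has degree at most $k+l-1$, with symbol
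\[
\{a,b\}=\langle\nabla_\theta a,\nabla_xb\rangle-\langle\nabla_\theta b,\nabla_xa\rangle .
\]
If $k,l\ge1$ and $a,b$ do not depend on $\pi$, the two other terms in \eqref{bracket} have smaller degree. When $\partial_t$ is present this needs $k\ge2$, which holds for $\cV_0$.

The operator in $\cV_0$ has degree at most two, with symbol
\[
\tfrac12p^2-\tfrac12|Hx|^2,\qquad p=\langle\theta,Dx\rangle .
\]
The essential point is that the feedback $U$ does not enter this symbol. We have $\{\frac12p^2,p^k(D^kx)_i\}=p^{k+1}(D^{k+1}x)_i$, while a bracket with a function of $x$ lowers the degree in $\theta$. Hence, at $s=0$, the field $\ad_{\cV_0}^k\cV[x_i]$ has the following form, in which $D=D(T)$.

\medskip\noindent{\bf Type $(i,k)$.} The field is $\cV[\cA]$, where $\cA=x_i$ if $k=0$. If $k\ge1$, then $\deg\cA\le k+1$, and the symbol is independent of $\pi$ and equals $p^k(D^kx)_i$ plus terms of degree less than $k$ in $\theta$.

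\begin{lemma}\label{rank}
Let $\cW_{i,k}$ be derivations of $\cP_0$ of type $(i,k)$, for $1\le i\le n$ and $0\le k\le N$. At every heavy $\pi$, the pairing between the brackets
\begin{equation}\label{mixed}
\ad_{\cW_{i_1,0}}\cdots\ad_{\cW_{i_k,0}}\cW_{i,k},\qquad1\le k\le N,
\end{equation}
and the components of the functions $\Psi^\beta=\cW_{1,0}^{\beta_1}\cdots\cW_{n,0}^{\beta_n}\big(\Theta_\circ\pi(x)\big)$ has rank at least $N$.
\end{lemma}

\begin{proof}
From the definitions, $\cV[\cA]\log F=\widehat\cA F/F-\pi(\cA1)$. It follows that $\Psi^\beta=\partial^\beta\Theta_\circ\nabla\log F(0)$ and $\cV[\cA]\Psi^\beta=\partial^\beta\Gamma(\cA)(0)$. Here the coefficients of $\cA$ are evaluated at $\pi$.

Since $\{x_i,b\}=-\partial_{\theta_i}b$, the operator in \eqref{mixed} has degree at most $k+1$ and symbol
\[
(-1)^kk!\,(Dx)_{i_1}\cdots(Dx)_{i_k}(D^kx)_i .
\]
As $D$ is invertible, these symbols span all homogeneous polynomials of degree $k+1$ in $x$.

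Let $\mathcal E_k$ be the span of the series $\Gamma(\cA)$ over the operators in \eqref{mixed} with index at most $k$, and let $\mathcal E_0=0$. If $\mathcal E_k=\mathcal E_{k-1}$, then for each $|\alpha|=k+1$ some combination $\cB_\alpha$ of these operators has symbol $x^\alpha$ and $\Gamma(\cB_\alpha)=0$. Lemma \ref{ode} excludes this. So $\dim\mathcal E_N\ge N$, and this dimension is the rank of the pairing.
\end{proof}

Let $\cH_N$ be the set of $H$ such that every $\mu\in\cL(H)$ charges $\{\pi:\rk(H,\pi)\ge N\}$. Put $\cH=\bigcap_N\cH_N$.

\begin{proposition}\label{good}
The set $\cH$ contains every $H$ with $\operatorname{rank}H(T)=n$. For every $d\ge1$ it is a dense $G_\delta$ subset of $C^\infty([0,T];\R^{d\times n})$.
\end{proposition}

\begin{proof}
By \eqref{lead}, $\cV_0^jU|_{s=0}=(-1)^jj!\,\Theta_\circ\pi(x)$. Suppose that $H(T)$ has a left inverse $H^+$. Then $\cW_{i,k}=\sum_lH^+_{il}\ad_{\cV_0}^k\cV_l|_{s=0}$ has type $(i,k)$. By Lemma \ref{rank}, $\rk(H,\pi)=\infty$ at every heavy $\pi$. Proposition \ref{limits}(i) gives $H\in\cH$.

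For the second claim, by Baire's theorem it suffices to show that each $\cH_N$ is open and dense.

{\em Openness.} Let $H\in\cH_N$. Let $O_k$ be the interior of the set of $\pi$ such that $\rk(H',\pi)\ge N$ for all $H'$ within distance $1/k$ of $H$, in a metric for $C^\infty$. The union of the $O_k$ is $\{\rk(H,\cdot)\ge N\}$. Proposition \ref{limits}(ii) shows that a neighborhood of $H$ lies in $\cH_N$.

{\em Density.} Fix $H$ and an integer $r>N$. For $\eta\in\R^n$, let $H^\eta$ be obtained by replacing $h_1$ with
\[
h_1+\sum_{i=1}^n\eta_i\frac{(t-T)^{ir}}{(ir)!}\,x_i .
\]
Give $\eta_i$ the weight $ir$. Consider the series in which the coefficient of $s^l$ is a polynomial in $\eta$ of weight at most $l$, for every $l$. The recursion in Lemma \ref{formal} preserves this class. So the coefficients of all the fields associated with $H^\eta$ belong to it.

For $0\le k\le N$, let $\mathcal X_{i,k}=\ad_{\cV_0}^{ir+k}\cV_1|_{s=0}$, computed for $H^\eta$. It involves at most $ir+k<(i+1)r$ time derivatives. Hence it is a polynomial in $\eta$ of weight at most $ir$.

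We compute its coefficient of $\eta_i$. The variation of $\cV_1$ is $\frac{(t-T)^{ir}}{(ir)!}\cV[x_i]$. By Leibniz's rule it contributes $\binom{ir+k}k\ad_{\cV_0}^k\cV[x_i]$, with $\cV_0$ taken at $\eta=0$. The variation of $\cV_0$ is $s^{ir}\cV[\cB]$, where $\cB$ is a constant multiple of $x_ih_1$ plus an operator of degree at most one that comes from $U$. It contributes a combination of the fields
\[
\ad_{\cV_0}^a\big[\cV[\cB],\ad_{\cV_0}^b\cV_1\big],\qquad a+b=k-1 .
\]
These are absent if $k=0$. Otherwise their operators have degree at most $k+1$, and their symbols are independent of $\pi$ and of degree less than $k$ in $\theta$. So the coefficient of $\eta_i$ is $\binom{ir+k}k\cW_{i,k}$, with $\cW_{i,k}$ of type $(i,k)$.

Take $\eta_i=\Lambda^{i^2}$ and let $\Lambda\to\infty$. Every monomial of weight at most $ir$, other than $\eta_i$, is $o(\eta_i)$. Thus $\binom{ir+k}k^{-1}\eta_i^{-1}\mathcal X_{i,k}\to\cW_{i,k}$ coefficientwise. By Lemma \ref{rank}, every heavy $\pi$ has a neighborhood on which $\rk(H^\eta,\cdot)\ge N$ for all large $\Lambda$.

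Let $O_k$ be the interior of the set on which this inequality holds for all $\Lambda\ge k$. By Proposition \ref{limits}, some $O_k$ is charged by every $\mu\in\cL(H')$ whenever $H'$ is uniformly close to $H$. Fix $\Lambda=k$. Let $\chi$ be smooth with compact support and equal to one near zero, and put
\[
H'=H+\chi(s/\rho)(H^\eta-H).
\]
Then $H'$ has the same Taylor series at $T$ as $H^\eta$, so $\rk(H',\cdot)\ge N$ on $O_k$. Also $H'\to H$ in $C^{r-1}$ as $\rho\to0$. Hence $H'\in\cH_N$ for small $\rho$. Since $r$ is arbitrarily large, $\cH_N$ is dense in $C^\infty$.
\end{proof}

\subsection{From Lie rank to bits}\label{s43}

Give the letter $0$ weight two and the other letters weight one, and let $\|w\|$ be the weight of a word. With $Y_0(t)=t$, define the iterated Stratonovich integrals
\[
S_w(t',t)=\int_{t'<r_1<\dots<r_k<t}\circ\,dY_{i_1}(r_1)\cdots\circ dY_{i_k}(r_k),\qquad S_\emptyset=1 .
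\]
In this subsection $\cV_0$ denotes the derivation $\cV_0^{U_q}$ of $\cP$.

\begin{lemma}\label{taylor}
Fix $q\ge1$ and $\Phi\in\cP$. Consider $\tau^{q+1}$-optimal controls with $\tau\to0$, and deterministic times $t'\in[T-2\tau,T]$. Then
\[
\sup_{t'\le t\le T}\Big|\Phi(t,\pi_t)-\sum_{\|w\|<q}\cV_w\Phi(t',\pi_{t'})S_w(t',t)\Big|=O_P(\tau^{q/2}).
\]
\end{lemma}

\begin{proof}
Let $R_l^\Phi$ be the remainder when the sum is taken over $\|w\|<l$. For $l\le0$ it is $O_P(1)$. Put $\widetilde\Phi=(\cV_0+\frac12\sum_i\cV_i^2)\Phi$. For $l\ge1$, \eqref{ito} and the It\^o form of the $S_w$ give
\[
R^\Phi_l(t)=\sum_{i=1}^d\int_{t'}^tR_{l-1}^{\cV_i\Phi}dY_i+\int_{t'}^tR_{l-2}^{\widetilde\Phi}dr+\int_{t'}^t(\cV_0^{u(r)}-\cV_0)\Phi\,dr .
\]
The last term is at most $O_P(1)\int_{t'}^T(|u-U_q|+|u-U_q|^2)dr$, which is $O_P(\tau^{q/2})$ by Proposition \ref{pin}. Integration over $[t',T]$ gains a factor $\tau^{1/2}$ in probability against $dY_i$, and a factor $\tau$ against $dr$. By induction, $\sup|R_l^\Phi|=O_P(\tau^{l/2})$ for $0\le l\le q$.
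\end{proof}

\begin{proposition}\label{lower}
Let $H\in\cH$ and let $N_0\ge1$ be an integer. There is $q$ such that no sequence with $\e\to0$ has all of the following properties, where $t_1=T-\e^{1/(q+1)}$:
\begin{enumerate}
\item[(a)] $u$ is $\e$-optimal;
\item[(b)] $v$ is computed from a message $\mathsf m$ at time $t_1$ with at most $\e^{-N_0}$ values;
\item[(c)] $\int_{t_1}^T|u-v|^2dt=O_P(\e)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $N=2N_0+1$. There are countably many minors of size $N$. By Proposition \ref{limits}(ii), we can select finitely many so that every $\mu\in\cL(H)$ charges the set where one of them is nonzero. Let $\omega$ bound the weights of the brackets and words in these minors. Choose
\begin{equation}\label{q}
q>2N_0+2N(1+\omega).
\end{equation}
As $q>2\omega$, these minors are unchanged when $U$ is replaced by $U_q$.

Suppose that a sequence satisfies (a)--(c). Put $\tau=\e^{1/(q+1)}$ and $t_0=T-2\tau$. Pass to a subsequence along which $\mathrm{Law}(\pi_T)\to\mu\in\cL(H)$. Choose $\pi^*$ in the support of $\mu$ and a selected minor \eqref{minor} that is nonzero at $\pi^*$. Write $\Psi=(\Psi_1,\dots,\Psi_N)$.

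Let $\P^\circ$ be the law under which $Y|_{[0,t_0]}$ is unchanged and the later increments form an independent Brownian motion. The law of $Y$ has entropy at most $\frac12\E\int_{t_0}^T|HX|^2dt\le K\tau$ with respect to $\P^\circ$. By Pinsker's inequality, all our $O_P$ estimates for functionals of $Y$ remain valid under $\P^\circ$. We work under $\P^\circ$ from now on.

{\em Step 1: the message determines $\Psi(t_1,\pi_{t_1})$.} Let $\vartheta$ be an independent uniform time in $[t_1,T]$, and put
\[
\varsigma=\big(\tau^{-\|w\|/2}S_w(t_1,\vartheta)\big)_{\|w\|<q}\in\R^L,
\]
where $L$ is the number of these words. By (c), Proposition \ref{pin} and Lemma \ref{taylor},
\begin{equation}\label{read}
v(\vartheta)=\sum_{\|w\|<q}\varsigma_w\,\tau^{\|w\|/2}\,\cV_wU_q(t_1,\pi_{t_1})+O_P(\tau^{(q-1)/2}).
\end{equation}

The law of $\varsigma$ does not depend on $\tau$, and its support spans $\R^L$. Indeed, a linear relation would give $\sum c_wS_w(t_1,t)=0$ for all $t$, almost surely. Then $c_\emptyset=0$. Uniqueness of the semimartingale decomposition gives $\sum_wc_{wi}S_w=0$, first for $i\ge1$ and then for $i=0$. By induction on the length, all $c_w$ vanish.

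Keep $Y|_{[0,t_1]}$, and take $L$ independent copies of $\vartheta$ and of the increments after $t_1$. Denote this collection by $\mathcal S$. The copies of $\varsigma$ form a square matrix, which is invertible with a fixed probability $c_0>0$. On that event, solve the $L$ equations \eqref{read} without their error terms. This gives a Borel function $\widehat\Psi(\mathsf m,Y(t_1),\mathcal S)$ such that, on that event,
\begin{equation}\label{decode}
\widehat\Psi(\mathsf m,Y(t_1),\mathcal S)-\Psi(t_1,\pi_{t_1})=O_P(\tau^{(q-1-\omega)/2}).
\end{equation}

{\em Step 2: $\Psi(t_1,\pi_{t_1})$ is spread in $N$ dimensions.} Work in the free associative algebra on $e_0,\dots,e_d$, modulo words of weight at least $q$. Let $\mathfrak n$ be the Lie algebra spanned by $e_1,\dots,e_d$ and all iterated brackets of $e_0,\dots,e_d$. Put $S(t)=\sum_wS_w(t_0,t_0+t)e_w$. Then $g(t)=e^{-te_0}S(t)$ solves
\[
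dg=(ge_0-e_0g)\,dt+\sum_{i=1}^dge_i\circ dY_i
\]
on the group $\exp\mathfrak n$. The bracket of the drift with the left-invariant field of $e\in\mathfrak n$ is the left-invariant field of $[e_0,e]$. So the diffusion fields and their iterated brackets with each other and with the drift span every tangent space. By H\"ormander's theorem \cite{Ho}, $g(t)$ has a density for $t>0$.

Write $S(\tau)=e^{\tau e_0}e^z$. By Brownian scaling, $z$ is obtained from a random vector $\zeta\in\mathfrak n$ by multiplying its components of weight $k$ by $\tau^{k/2}$. The law of $\zeta$ is absolutely continuous and does not depend on $\tau$. Moreover, $\zeta$ is independent of $(Y|_{[0,t_0]},\mathcal S)$.

Regard $\ell_1,\dots,\ell_N$ as homogeneous elements of $\mathfrak n$. They are linearly independent, because the minor is nonzero. Complete them to a basis of $\mathfrak n$ by adding $e_1,\dots,e_d$ and further brackets. Write $z=(z',z'')$, where $z'\in\R^N$ consists of the coordinates along the $\ell_a$. The increment $Y(t_1)-Y(t_0)$ is part of $z''$. By Lemma \ref{taylor},
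\begin{equation}\label{write}
\Psi(t_1,\pi_{t_1})=\Pi_{\tau,\pi_{t_0}}(z)+O_P(\tau^{q/2}),\qquad
\Pi_{\tau,\pi}(z)=\sum_{\|w\|<q}(e^{\tau e_0}e^z)_w\,\cV_w\Psi(T-2\tau,\pi).
\end{equation}
The coefficients of the polynomial $\Pi_{\tau,\pi}$ are continuous in $\tau$ and in finitely many moments of $\pi$. The matrix $\partial_{z'}\Pi_{0,\pi^*}(0)$ is that of our minor, so it is invertible. Hence there are $c>0$ and an open neighborhood $\mathcal N$ of $\pi^*$, defined by finitely many moments, such that
\begin{equation}\label{expand}
|\Pi_{\tau,\pi}(z_1',z'')-\Pi_{\tau,\pi}(z_2',z'')|\ge c|z_1'-z_2'|
\end{equation}
whenever $\pi\in\mathcal N$ and $\tau,z_1',z_2',z''$ are small. The moments of $\pi_{t_0}$ and $\pi_T$ differ by $O_P(\tau^{1/2})$, so $\liminf\P^\circ(\pi_{t_0}\in\mathcal N)\ge\mu(\mathcal N)>0$.

{\em Step 3: counting.} Put $\rho=\tau^{(q-2-\omega)/2}$. By \eqref{decode} and \eqref{write}, with probability at least $c_0\mu(\mathcal N)-o(1)$ we have $\pi_{t_0}\in\mathcal N$ and
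\begin{equation}\label{close}
|\Pi_{\tau,\pi_{t_0}}(z)-\widehat\Psi(k,Y(t_1),\mathcal S)|\le\rho\quad\text{for some possible value $k$ of the message}.
\end{equation}
Fix $Y|_{[0,t_0]}$ with $\pi_{t_0}\in\mathcal N$, fix $\mathcal S$, and restrict $\zeta$ to a fixed ball. For each $z''$, \eqref{expand} confines the $z'$ satisfying \eqref{close} to at most $\e^{-N_0}$ sets of diameter $2\rho/c$. By Fubini's theorem, the set of such $\zeta$ has Lebesgue measure at most
\[
K\e^{-N_0}\rho^N\tau^{-N\omega/2}=K\tau^{q/2-N_0-N(1+\omega)} .
\]
This tends to zero by \eqref{q}, uniformly in the fixed data. The law of $\zeta$ is fixed and absolutely continuous, and the ball is arbitrary. So the probability that $\pi_{t_0}\in\mathcal N$ and \eqref{close} holds tends to zero. This is a contradiction.
\end{proof}

\subsection{Near optimal controls with short messages}

Here only (A1) and (A2) are assumed. We first bound the energy by a self-improvement argument in the style of Gehring \cite{Ge}.

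\begin{lemma}\label{energy}
There is $K$ such that, for every $\e\in(0,1/2)$, some $\e$-optimal control has a strategy of energy at most $\e^{-K}$.
\end{lemma}

\begin{proof}
Let $u$ be $\eta$-optimal, $\eta\le1$. Put $\Xi(t)=\int_0^t|u|^2dr+\pi_t(|x|^4)^{1/2}$ and $\Xi^*=\sup_t\Xi(t)$. For $\Lambda\ge\Lambda_0=1+|x_0|^2$, let $\Omega_\Lambda=\{\Xi^*\ge\Lambda\}$, and let $\sigma$ be the time at which $\Xi$ reaches $\Lambda$. Let $u^\Lambda$ be $u$ switched off at $\sigma$. Its energy is at most $\Lambda$. Since $\pi_\sigma(|x|^2)\le\Lambda$, its expected cost on $\Omega_\Lambda$ after $\sigma$ is at most $K\Lambda\P(\Omega_\Lambda)$. Therefore
\begin{equation}\label{off}
J(u^\Lambda)\le J(u)+K\Lambda\P(\Omega_\Lambda),\qquad
\delta\,\E\Big[1_{\Omega_\Lambda}\int_\sigma^T|u|^2dt\Big]\le\eta+K\Lambda\P(\Omega_\Lambda).
\end{equation}
For every stopping time $\sigma'\in[\sigma,T]$ of the observation filtration we have, on $\Omega_\Lambda$,
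\[
\E[\pi_{\sigma'}(|x|^4)\mid\cF^Y_\sigma]\le K\,\E\Big[\Big(\Lambda+\int_\sigma^{\sigma'}|u|^2dt\Big)^2\,\Big|\,\cF_\sigma^Y\Big].
\]
Lenglart's inequality \cite[Proposition IV.4.7]{RY} states that if a nonnegative continuous adapted process $\mathsf N$ is dominated in this sense by a continuous increasing process $\mathsf B$, then $\E\sup\mathsf N^{1/2}\le3\E\mathsf B_\infty^{1/2}$. Together with \eqref{off}, this gives
\[
f(\Lambda):=\E(\Xi^*-\Lambda)^+\le K_1\Lambda\P(\Omega_\Lambda)+K_1\eta .
\]
In particular, $f(\Lambda_0)\le K$. Since $f'(\Lambda)=-\P(\Omega_\Lambda)$ a.e., the function $\Lambda^{1/K_1}(f(\Lambda)-K_1\eta)$ is nonincreasing. So
\[
\Lambda\P(\Omega_{2\Lambda})\le f(\Lambda)\le K\Lambda^{-1/K_1}+K_1\eta .
\]
By \eqref{off}, $J(u^{2\Lambda})\le J^*+K(\eta+\Lambda^{-1/K_1})$. Choose $\eta$ and $\Lambda^{-1/K_1}$ to be small multiples of $\e$. Stopping the strategy at energy $2\Lambda$ makes the bound hold on every path.
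\end{proof}

\begin{proposition}\label{upper}
For $\e\in(0,1/2)$ we have $\fb(\e)\le\e^{-K}$. If $D=0$, then $\fb(\e)\le K\log(1/\e)$.
\end{proposition}

\begin{proof}
Take an $\e/2$-optimal strategy $\gamma$ of energy at most $\Lambda=\e^{-K}$, and fix $t$. A history $y$ on $[0,t]$ determines a filter $\pi^y$ and a continuation strategy $\gamma_y$, which acts on the later increments of $Y$. Let $\phi_y(x)$ be the expected cost of $\gamma_y$ on $[t,T]$ from the state $x$. By uniqueness in law, the conditional cost after $t$ of using $\gamma_{y'}$ on the history $y$ is $\pi^y(\phi_{y'})$.

Apply Lemma \ref{shift} on $[t,T]$, with $a=0$ and initial points $x,x'$. Both $\E\sup|X'-X|^2$ and the entropy are at most $K|x-x'|^2$. The squared Hellinger distance is at most the entropy. The pathwise cost has $L^2$ norm at most $K(\Lambda+|x'|^2)$ under both laws in that lemma. The Cauchy--Schwarz inequality therefore gives
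\[
|\phi_y(x)-\phi_y(x')|\le K(\Lambda+|x|^2+|x'|^2)|x-x'| .
\]
So on $\mathcal M_L=\{\pi:\pi(|x|^4)\le L\}$, each map $\pi\mapsto\pi(\phi_y)$ is Lipschitz for the quadratic Wasserstein distance, with constant $K(\Lambda+\sqrt L)$.

Partition $\mathcal M_L$ into Borel cells of diameter at most $\rho$. In each cell that has positive probability, choose a history $y'$ for which $\pi^{y'}(\phi_{y'})$ does not exceed its conditional mean over the cell. Follow $\gamma$ until $t$, send the index of the cell containing $\pi_t$, and continue with $\gamma_{y'}$. If $\pi_t\notin\mathcal M_L$, send one extra symbol and continue with zero. The new strategy has energy at most $2\Lambda$, so it is admissible. As $\E|X(t)|^4\le K\Lambda^2$, the cost increases by at most
\[
K(\Lambda+\sqrt L)\rho+K\Lambda^2/\sqrt L .
\]
This is at most $\e/2$ when $L$ and $1/\rho$ are suitable powers of $1/\e$.

Project the measures onto a ball of radius $K\sqrt L/\rho$, move their mass to a grid, and round the masses. This shows that $\exp((L/\rho)^K)$ cells suffice, which proves the first bound.

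Now let $D=0$. For fixed $y$, the pair $(\mathsf x,\int\langle H\mathsf x,dy\rangle)$ is Gaussian under $\mathbb W$, and weighting by $Z$ keeps it Gaussian. So $\pi^y$ is Gaussian, as in \cite{LS}. A grid for its mean and for the square root of its covariance has at most $(L/\rho)^K$ cells. This proves the second bound.
\end{proof}

\subsection{Answer to Problem (M)}

We can now combine the preceding results.

\begin{theorem}\label{main}
Let (A1) and (A2) hold.

{\rm (I)} There is $K$ such that $\fb(\e)\le\e^{-K}$ for $\e\in(0,1/2)$. If $D=0$, then $\fb(\e)\le K\log(1/\e)$.

{\rm (II)} Let (A3) and (A4) also hold, and let $H\in\cH$. The set $\cH$ contains every smooth $H$ with $\operatorname{rank}H(T)=n$, and it is a dense $G_\delta$ in $C^\infty([0,T];\R^{d\times n})$ for every $d\ge1$. Then:
\begin{enumerate}
\item[(a)] $\fb(\e)/\log(1/\e)\to\infty$ as $\e\to0$;
\item[(b)] no optimal control is generated by a locally Lipschitz controller \eqref{fd}, of any dimension;
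\item[(c)] for all $l$ and $L$, the infimum of $J$ over admissible controls generated by $L$-Lipschitz controllers of dimension $l$ is strictly greater than $J^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (I) is Proposition \ref{upper}, and the description of $\cH$ is Proposition \ref{good}. If (a) fails, then $2^{\fb(\e)}\le\e^{-N_0}$ for some $N_0$ along a sequence $\e\to0$. Take $q$ from Proposition \ref{lower}, and apply Definition \ref{bits} at $t_1=T-\e^{1/(q+1)}$. With $v=u$, this contradicts that proposition.

If (b) or (c) fails, there is a sequence of $\e$-optimal controls of the form \eqref{fd}, with $\e\to0$, a common dimension $l$, and common local bounds and Lipschitz constants. In case (b) the control is the same for all $\e$. In both cases $\sup_t|\xi(t)|=O_P(1)$.

Let the message be the point nearest to $\xi(t_1)$ in a grid of mesh $\sqrt\e$ in the ball of radius $\e^{-1/2}$. For small $\e$ it has at most $\e^{-l-1}$ values. Restart \eqref{fd} at time $t_1$ from this point, and call the solution $\xi'$. Put $v=f_2(t,\xi')$, with $v=0$ after an explosion. Then $v$ is computed from the message.

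Stop when $\xi$ or $\xi'$ leaves a large ball, or when $\int|HX|^2dt$ becomes large. The inequalities of Doob and Gronwall give $\sup_{t\ge t_1}|\xi-\xi'|=O_P(\sqrt\e)$. So $\int_{t_1}^T|u-v|^2dt=O_P(\e)$. This contradicts Proposition \ref{lower} with $N_0=l+1$.
\end{proof}

For scalar systems with constant coefficients, no case is left undecided between logarithmic and superlogarithmic memory.

\begin{theorem}\label{scalar}
Let $n=m=d=1$, and let the coefficients be constant and satisfy (A2). If $D=0$ or some deterministic control is optimal, then $\fb(\e)=O(\log(1/\e))$. In all other cases, conclusions (a)--(c) of Theorem \ref{main} hold.
\end{theorem}

\begin{proof}
If a deterministic control is optimal, then $\fb=0$. The case $D=0$ is Theorem \ref{main}(I).

Suppose that neither holds. Then (A4)(i) holds, and (A4)(iii) holds by Remark \ref{rem}. If $\Theta\equiv0$, then $u=0$ would be optimal by \eqref{square}. So the real analytic function $\Theta$ vanishes at most to finite order at $T$, which gives (A4)(ii).

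If $H=0$, then $Y$ is independent of $W$. Conditioning on $Y$ shows that $J^*$ is the infimum over deterministic controls, and this infimum is attained because $J$ is a coercive quadratic functional. Hence $H\ne0$, and Theorem \ref{main}(II) applies.
\end{proof}

\section{Conclusion}\label{s5}

We have shown that the case left open in \cite{SWXX} differs in kind from the case treated there. With control-dependent noise, logarithmically many bits summarize the past at any prescribed time. With state-dependent noise, under the assumptions of Theorem \ref{main}(II), they do not. In particular, no finite system of filtering equations with locally Lipschitz coefficients and feedback solves the problem, even for example \eqref{example}.

Several questions remain. Our lower bound is not quantitative, and the growth of $\fb(\e)$ between the logarithmic and polynomial scales is unknown. Constant observation matrices of rank less than $n$ are not covered, since a dense $G_\delta$ set need not contain them. The obstruction is found near the terminal time, so the proof gives no information on infinite-horizon problems. Finally, we have neither assumed nor proved that an optimal control exists.

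\end{document}
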